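\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large\bf Second order Palm problems\\ in the BAR approach to a finite queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the loss probability of a $GI/G/1$ queue whose capacity is of order $1/r$ and whose traffic intensity is $1+O(r)$. Miyazawa obtained it with error $o(r)$ from the basic adjoint relationship (BAR), and we ask how far this error can be reduced. Assume that the inter-arrival and service times converge in distribution and have uniformly integrable cubes. We identify the term of order $r^2$ when their limits have no common lattice, and when they stay on the common lattice of their limits. This term contains a ladder height constant. In the lattice case, it also depends on the order in which a simultaneous arrival and departure are processed. We deduce that error $o(r^2)$ cannot be attained in general by ignoring this order, or by using only moments, even all of them. For fixed distributions with finite variances and traffic intensity one, we show that the first order formula has error $O(r^2)$ if and only if the third moments are finite, and find the exact asymptotics of the error otherwise. We also construct bounded service times for which the remainder after the second term, divided by $r^2$, vanishes arbitrarily slowly along a subsequence.
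\end{abstract}

\noindent{\bf Keywords:} Palm distribution, basic adjoint relationship, finite queue, loss probability, simultaneous events, heavy traffic approximation, ladder height, lower bound

\section{Introduction}

We consider the stationary loss probability $p$ of the $GI/G/1/\ell$ queue, the single server queue with renewal arrivals and $i.i.d.$ service times which holds at most $\ell$ customers. Miyazawa \cite{Miya} studies it through a stationary equation, called a BAR, whose jump terms are expectations under Palm distributions. In his framework, simultaneous events are split into successive steps in a prescribed order. Let the traffic intensity be $\rho=1-rb+o(r)$, and let $r\ell$ approach $\ell_0$ as $r\downarrow0$. If the inter-arrival and service times have convergent means and variances and uniformly integrable squares, then Theorem 4.1 of \cite{Miya} gives
\begin{align}\label{eq:first}
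 p=\frac{b}{e^{\beta\ell_0}-1}\,r+o(r).
\end{align}
Here $\beta$ is $2b$ divided by the sum of the two limiting squared coefficients of variation, and the case $b=0$ is read by continuity.

Formula \eqref{eq:first} sees only two moments, and does not see the order of simultaneous events. This leads to two questions: (Q1) what is the next term in \eqref{eq:first}, and (Q2) which errors cannot be removed from approximations of this kind?

We answer (Q1) by Theorem \ref{thr:main}. Assume that the two times converge in distribution and have uniformly integrable cubes. Let $h$ be the span of the common lattice of their limits, with $h=0$ if there is none. If $h>0$, assume also that the times stay on this lattice. Then
\begin{align}\label{eq:second}
 p=\Pi-D\,(\chi\pm h/2)\,r^2+o(r^2).
\end{align}
In this formula, $\Pi$ is an explicit three moment approximation, $D>0$ is an explicit constant, and $\chi$ is a ladder height constant. The sign is minus if arrivals are processed first and plus if departures are. For fixed distributions with $\rho=1$, Theorem \ref{thr:critical} adds bounds for every $\ell\ge2$, and gives the second term when the variances are finite but a third moment is not.

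We answer (Q2) by three kinds of lower bounds. First, in the lattice case, the two orders give loss probabilities which differ by $Dhr^2+o(r^2)$. Second, there are two queues with smooth densities whose moments all agree and whose loss probabilities differ in order $r^2$. Third, no rate can be attached to $o(r)$ in \eqref{eq:first} under its assumptions, nor to $o(r^2)$ in \eqref{eq:second}, even for bounded times. Our results concern $p$ and the probability of an empty system, which is determined by $p$. We do not expand the whole queue length distribution.

First order approximations of $p$ are studied by Berger and Whitt \cite{BergWhit} and Whitt \cite{Whit}, and a recent first order use of the BAR is \cite{KobaMiyaSaku}. If one of the two times is exponential, generating functions are available. In this way, Abramov \cite{Abra1} obtains the error $O(\ell^{-2}\log\ell)$ for the $GI/M/1/\ell$ queue with $\rho=1$ and a finite third moment (see also \cite{Abra2}). The idea of correcting a Brownian formula by ladder heights is due to Siegmund \cite{Sieg1}, who treats random walks with one or two barriers. For the infinite queue, see also \cite{Koll}, and the complete expansions in \cite{BlanGlyn} under exponential moments and a strong nonlattice condition. Braverman and Scully \cite{BravScul} derive error bounds from the BAR for queues with unlimited waiting rooms, where the mean remaining idle time appears as a boundary term. To our knowledge, the second term of $p$ has not been obtained when both distributions are general.

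The two barrier theory of \cite{Sieg1} does not apply directly to the $GI/G/1/\ell$ queue. Idling is governed by the random walk of service times minus inter-arrival times. Loss is governed by another walk, in which the service times lag by $\ell-1$ indexes. The difference of these walks fluctuates in order $\sqrt\ell$, while we seek a correction of order one. We therefore derive a separate BAR for each boundary, and solve its limit by the Wiener--Hopf factorization.

There are three more sections. Section \ref{sec:model} introduces the model, the boundary BAR's and ladder heights. Section \ref{sec:main} answers (Q1), and Section \ref{sec:appl} applies its results to (Q2).

\section{Modeling assumptions and BAR}\label{sec:model}

We first look at an example in which the effect of the order is explicit, and then set up the general model.

\subsection{Motivating example}\label{sec:example}

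Let customers arrive at the integer times. Let each service time be $1-h$ or $1+h$ with equal probabilities, where $1/h\ge2$ is an integer. Suppose that a customer arrives at a full system just when a service ends. It is lost if arrivals are processed first (AF), and accepted if departures are processed first (DF). As shown in Remark \ref{rem:example}, for $\ell\ge2$,
\begin{align}\label{eq:example}
 p_{\rm AF}=\frac{h^2}{2\ell-3+h^2+h},\qquad p_{\rm DF}=\frac{h^2}{2\ell-3+h^2+3h}.
\end{align}
Thus the order is worth $h$ waiting places, which is an effect of order $\ell^{-2}$ on $p$.

\subsection{Framework for the finite queue}\label{sec:queue}

Let $T_e$ and $T_s$ be independent positive random variables representing the inter-arrival and service times, with finite means $m_e,m_s$ and variances $\sigma_e^2,\sigma_s^2$. Put
\begin{align*}
 \lambda=1/m_e,\quad \rho=\lambda m_s,\quad \xi=T_s-T_e,\quad \delta=m_e-m_s,\quad \sigma^2=\sigma_e^2+\sigma_s^2 .
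\end{align*}
We always assume $\ell\ge2$ and $\P(\xi<0)>0$. For a random variable $T\ge0$ with finite positive mean, $\wh T$ has density $\P(T>u)/\E T$ on $(0,\infty)$. Sums of $n$ independent copies of $T_e$ and of $T_s$ are denoted by $A_n$ and $B_n$, respectively. The \emph{span} of a pair of random variables is the largest $h>0$ such that both lie in $h\Z$ a.s. It is $0$ if there is no such $h$.

The state is $X=(L,R_e,R_s)$, consisting of the number of customers and the remaining arrival and service times. We put $R_s=0$ when $L=0$. An inter-arrival time is sampled at each arrival, and a service time at each start of service. As in (M4) of \cite{Miya}, a simultaneous arrival and departure are executed as two steps in a fixed order. We put $\varsigma=-1$ for AF and $\varsigma=1$ for DF. The indexing in Section 4.2 of \cite{Miya} corresponds to AF.

The arrival steps which find $L=0$ are regeneration points. Choose $u<u'$ with $\P(T_s\le u)\P(T_e\ge u')>0$, and an integer $N$ with $N(1-u/u')>\ell+1$. Suppose that, from a start of service, the next $N$ service times are at most $u$ and the next $N$ sampled inter-arrival times are at least $u'$. At most $1+Nu/u'$ customers arrive in time $Nu$, so the server must idle before completing these services. Hence the number of services in a cycle has a geometric tail, and the cycle has finite mean by Wald's identity. Thus there is a unique stationary version, which we take under $\P$, and $\P(L=0)>0$.

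Let $\P_e$ and $\P_s$ be the Palm distributions of the state just before an arrival step and a departure step, respectively. This may be an intermediate state. Define
\begin{align*}
 p=\P_e(L=\ell),\qquad q=\P(L=0).
\end{align*}
The departure rate is $\alpha=\lambda(1-p)$. Let $Q_e$ and $Q_s$ be the transition operators of the two steps. For a bounded Lipschitz function $f$ having a right derivative $\mathcal Hf$ along the motion between steps, the BAR is
\begin{align}\label{eq:BAR}
 \E[\mathcal Hf(X)]+\lambda\E_e[(Q_ef-f)(X)]+\alpha\E_s[(Q_sf-f)(X)]=0
\end{align}
(cf.\ Lemma 3.1 of \cite{Miya}). Indeed, the mean increment of $f(X(t))$ over a unit interval vanishes, and the times sampled at a step are independent of the history before that step. Taking functions of one remaining time in \eqref{eq:BAR}, we get the familiar relations
\begin{align}\label{eq:marginal}
 \P(R_e\in\cdot)=\P(\wh T_e\in\cdot),\qquad \P(R_s\in\cdot\,,L\ge1)=\alpha m_s\P(\wh T_s\in\cdot).
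\end{align}
In particular, $q=1-\rho+\rho p$.

Two boundary variables will carry the second order term. Let $V$ have the distribution of $R_s$ under $\P_e(\cdot|L=\ell)$, with $V=0$ if $p=0$. Let $I$ have the distribution of $R_e$ under $\P(\cdot|L=0)$. Thus $V$ is the remaining service time seen by a lost customer, and $I$ is the remaining idle time. With independent summands, define
\begin{align*}
 Z_+&=V-\wh T_e, & Y_+&=\xi-I-A_{\ell-1},\\
 Z_-&=I, & Y_-&=-V-\wh T_s-B_{\ell-2}.
\end{align*}
Let $\mathcal D$ be the set of indefinite integrals $\phi$ of bounded Borel functions $\phi'$ on $\R$, and let $\A_\xi\phi(u)=\E\phi(u+\xi)-\phi(u)$.

\begin{lemma}\label{lem:boundaryBAR}
There are measures $\nu_+$ and $\nu_-$ on $(-\infty,0]$, with total masses $\alpha$ and $\lambda$, such that, for $\phi\in\mathcal D$,
\begin{align}
 p\,\E\phi'(Z_+)-q\,\E\phi'(Y_+)&=\int\A_\xi\phi\,d\nu_+,\label{eq:upper}\\
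 q\,\E\phi'(Z_-)-\rho p\,\E\phi'(Y_-)&=\int\A_{-\xi}\phi\,d\nu_-.\label{eq:lower}
\end{align}
If $T_e,T_s\in h\Z$ for some $h>0$, then $\nu_\pm$ and the distribution of $V$ are carried by $h\Z$. In this case, $V\ge h$ under DF if $p>0$, and $\nu_+$ is carried by $(-\infty,-h]$ under AF.
\end{lemma}

\begin{proof}
Both equations are preserved by bounded pointwise convergence of $\phi'$. So we may assume that $\phi'$ is continuous with compact support. We will use the identity $\E[\phi(u)-\phi(u-T)]=\E T\,\E\phi'(u-\wh T)$.

For \eqref{eq:upper}, take
\begin{align*}
 f(n,x,y)=\E\phi(y-x-A_{\ell-n})\quad(n\ge1),\qquad f(0,x,0)=\E\phi(T_s-x-A_\ell).
\end{align*}
Since $y-x$ is constant while the server works, $\E[\mathcal Hf(X)]=q\,\E\phi'(Y_+)$. At an accepted arrival, $Q_ef=f$. At a lost arrival, $Q_ef-f=-m_e\E\phi'(y-\wh T_e)$. At a departure, $Q_sf-f=\E\A_\xi\phi(-x-A_{\ell-n})$. Hence \eqref{eq:BAR} gives \eqref{eq:upper}, where $\nu_+/\alpha$ is the distribution of $-R_e-A_{\ell-L}$ under $\P_s$, with the $A_n$ independent of $X$.

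For \eqref{eq:lower}, take
\begin{align*}
 f(n,x,y)=\E\phi(x-y-B_{n-1})\quad(n\ge1),\qquad f(0,x,0)=\phi(x).
\end{align*}
Then $\E[\mathcal Hf(X)]=-q\,\E\phi'(I)$ and $Q_sf=f$. At an accepted arrival, $Q_ef-f=\E\A_{-\xi}\phi(-W)$, where $W=y+B_{n-1}$ for $n\ge1$ and $W=0$ for $n=0$. At a lost arrival, put $W=y+B_{\ell-2}$. Then
\begin{align*}
 Q_ef-f&=\E\phi(-W-\xi)-\E\phi(-W-T_s)\\
 &=\E\A_{-\xi}\phi(-W)+m_s\E\phi'(-W-\wh T_s).
\end{align*}
This gives \eqref{eq:lower}, where $\nu_-/\lambda$ is the distribution of $-W$ under $\P_e$.

In the lattice case, all steps of a cycle occur at multiples of $h$ from its start. So the remaining times at the steps lie in $h\Z$. Finally, $R_s>0$ at every loss under DF, and $R_e>0$ at every departure step under AF.
\end{proof}

We often take $\phi_a(u)=(u-a)^+$ with $\phi_a'(u)=1(u>a)$. Define $k_\xi(u)=\E(\xi-u)^+$ for $u\ge0$ and $k_\xi(u)=\E(u-\xi)^+$ for $u<0$. Then
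\begin{align}\label{eq:ramp}
 \A_\xi\phi_a(u)=k_\xi(a-u)+1(u>a)\,\E\xi .
\end{align}

\subsection{Framework for ladder heights}\label{sec:ladder}

In this subsection, $\xi$ is any random variable with distribution $F$, mean zero and variance $\sigma^2\in(0,\infty)$. Consider the random walk with steps $\xi$. Let $H_+>0$ be its first strict ascending ladder height and $-H_-\le0$ its first weak descending one, with distributions $G_+$ and $G_-$. Let $\iota$ be the unit mass at $0$. It is classical that $\E H_\pm<\infty$ and
\begin{align}\label{eq:WH}
 \iota-F=(\iota-G_+)*(\iota-G_-),\qquad 2\,\E H_+\E H_-=\sigma^2
\end{align}
(see Chapters XII and XVIII of \cite{Fell}). Define
\begin{align*}
 \chi_\pm=\E\wh H_\pm=\frac{\E H_\pm^2}{2\,\E H_\pm},\qquad \chi=\chi_++\chi_- .
\end{align*}
Weak and strict ladder heights differ only by an atom at $0$, so replacing $\xi$ by $-\xi$ exchanges $\chi_+$ and $\chi_-$.

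Let $U=\wh H_+-\wh H_-$ with independent terms. By \eqref{eq:WH}, $\E e^{itU}=2(1-\E e^{it\xi})/(\sigma^2t^2)$. By Taylor's formula, this means that $U$ has density $2k_\xi/\sigma^2$. In particular, if $\Lambda\equiv\E|\xi|^3/\sigma^2$ is finite, then so is $\chi$, and
\begin{align}\label{eq:U}
 \E|U|=\Lambda/3,\qquad \chi_+-\chi_-=\E U=\E\xi^3/(3\sigma^2).
\end{align}
The constant $\chi$ can be computed by Siegmund's formula (Chapter X of \cite{Sieg2}):
\begin{align}\label{eq:Siegmund}
 \chi=-\frac2\pi\int_0^\infty\frac1{t^2}\log\frac{2|1-\E e^{it\xi}|}{\sigma^2t^2}\,dt .
\end{align}
No regularity of $F$ is needed here. On the upper half plane, $\psi(\zeta)=\E e^{i\zeta\wh H_\pm}$ is the ratio of $1-\E e^{i\zeta H_\pm}$ to $-i\zeta\E H_\pm$. Both have positive real parts, so they are outer functions (Chapter II of \cite{Garn}). Hence $\log\psi(iy)=\pi^{-1}\int y(t^2+y^2)^{-1}\log|\psi(t)|\,dt$. Divide by $y$, let $y\downarrow0$ using monotone convergence, and add the results for the two signs.

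We also need the Choquet--Deny theorem: for a distribution $G$, a bounded continuous solution of $f=f*G$ has every point of the support of $G$ as a period (Chapter XI of \cite{Fell}). Let $\Gamma(G)$ be the closed group generated by this support. Call a signed Radon measure $\mu$ \emph{tame} if $\sup_a|\mu|[a,a+1]<\infty$. Say that it \emph{vanishes at} $+\infty$ if $\mu(a+\cdot)\to0$ vaguely as $a\to+\infty$, and similarly at $-\infty$. For tame $\mu$, we have the following facts.
\begin{enumerate}[(C1)]
\item If $\mu*(\iota-G)=0$, then $\mu$ is invariant under the shifts in $\Gamma(G)$.
\item If $\mu*(\iota-G)$ vanishes at $+\infty$ (or $-\infty$), then so does $\mu*(\iota-G')$ for each distribution $G'$ on $\Gamma(G)$.
\end{enumerate}
For (C1), convolve $\mu$ with continuous functions of compact support. For (C2), apply (C1) to the vague limit points of the shifts of $\mu$. Finally, $G_\pm$ are carried by $\Gamma(F)$, and \eqref{eq:WH} shows that $\E e^{itH_+}=1$ implies $\E e^{it\xi}=1$. Hence $\Gamma(G_+)=\Gamma(F)$.

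\section{Main results}\label{sec:main}

We now index the queue by $r\in(0,1]$, and let $r\downarrow0$, possibly along a sequence. The index is omitted from the notation, and the order $\varsigma$ is fixed. We assume:
\begin{enumerate}[({A}1)]
\item The families $\{T_e^3\}$ and $\{T_s^3\}$ are uniformly integrable.
\item $(T_e,T_s)$ converges in distribution to $(T_e^*,T_s^*)$, and $\xi^*=T_s^*-T_e^*$ has variance $\sigma_*^2>0$.
\item $1-\rho=rb+o(r)$ and $r\ell\to\ell_0$ for some $b\in\R$ and $\ell_0\in(0,\infty)$.
\end{enumerate}
Then $T_e^*$ and $T_s^*$ have a common mean $m>0$. Let $\chi_\pm$ and $\chi$ be the constants of $\xi^*$, and let $h$ be the span of $(T_e^*,T_s^*)$. The lattice case is the following.
\begin{enumerate}[({A}4)]
\item $h>0$, and $T_e,T_s\in h\Z$ a.s.\ for every $r$.
\end{enumerate}
From the first three moments of the $r$-th model, define $\tau=\E(\xi+\delta)^3$ and
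\begin{align*}
 v=\frac{\sigma^2}2+\frac{\tau\delta}{3\sigma^2},\qquad
 w=\frac{m_s\sigma_e^2+m_e\sigma_s^2}{\sigma^2}\,\ell-\frac{3m_s}2+\frac{\sigma_s^2}{2m_s},\qquad
 \Pi=\frac{\delta/m_s}{e^{\delta w/v}-1},
\end{align*}
where $\Pi=v/(m_sw)$ if $\delta=0$. Also define the constants
\begin{align*}
 \beta=\frac{2bm^2}{\sigma_*^2},\qquad
 D=\frac{\sigma_*^2}{2m^3\ell_0^2}\left(\frac{\beta\ell_0/2}{\sinh(\beta\ell_0/2)}\right)^2,
\end{align*}
where the last factor is $1$ if $b=0$. The following theorem answers (Q1).

\begin{theorem}\label{thr:main}
Assume (A1)--(A3). Then
\begin{align}\label{eq:main1}
 p=\Pi-D\,(\E V+\E I)\,r^2+o(r^2),
\end{align}
$\E I\to\chi_-$, and all limit points of $\E V$ lie in $[\chi_+-h/2,\chi_++h/2]$. If $h=0$ or (A4) holds, then $\E V\to\chi_++\varsigma h/2$, and therefore
\begin{align}\label{eq:main2}
 p=\Pi-D\,(\chi+\varsigma h/2)\,r^2+o(r^2).
\end{align}
\end{theorem}

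\begin{remark}
Since $q=1-\rho+\rho p$, this also gives $q$ with error $o(r^2)$. If $h>0$ but (A4) fails, we only assert that the correction lies asymptotically between those of the two orders in \eqref{eq:main2}.
\end{remark}

The proof uses two lemmas. The first one refines the truncated exponential test function of \cite{BravDaiMiya,Miya}.

\begin{lemma}\label{lem:exp}
Under (A1)--(A3), $p/r$ and $q/r$ are bounded away from $0$ and $\infty$ for small $r$. If $\{V\}$ and $\{I\}$ are uniformly integrable, then \eqref{eq:main1} holds.
\end{lemma}

\begin{proof}
Let $g_s(y)=y\wedge r^{-1}$ and $g_e(x)=(1+\eps)(x\wedge r^{-1})$. We choose $\eps\in\{0,r^3\}$ so that the mean $-\wt\delta$ of $\wt\xi=g_s(T_s)-g_e(T_e)$ is not zero. By (A1), for $T=T_e,T_s$,
\begin{align*}
 \E[T^j1(T>1/r)]=o(r^{3-j})\quad(j=1,2,3),\qquad \E(T\wedge r^{-1})^4=o(1/r).
\end{align*}
Hence $\wt\delta=\delta+o(r^2)$ and $\wt m_s\equiv\E g_s(T_s)=m_s+o(r^2)$. Furthermore, for each $c>0$, uniformly in $0<|t|\le cr$,
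\begin{align*}
 t^{-1}\log\E e^{t\wt\xi}=-\wt\delta+t\,[\sigma^2/2+\tau t/6+o(r)].
\end{align*}
Since $0\ne\wt\delta=O(r)$, this function has a zero $\gamma\ne0$ with $\gamma=O(r)$. First we get $\gamma=2\delta/\sigma^2+o(r)$, and then
\begin{align}\label{eq:gamma}
 \wt\delta/\gamma=v+o(r),\qquad \gamma=\delta/v+o(r^2).
\end{align}
Put $z=\E e^{\gamma g_s(T_s)}=1/\E e^{-\gamma g_e(T_e)}$. In the same way,
\begin{align}\label{eq:z}
 \gamma^{-1}\log z=m_s+\sigma_s^2\delta/\sigma^2+o(r).
\end{align}

Take the test function
\begin{align*}
 f(n,x,y)=z^{n-1}e^{\gamma(g_s(y)-g_e(x))}\quad(n\ge1),\qquad f(0,x,0)=e^{-\gamma g_e(x)}.
\end{align*}
Then $\log f=O(|\gamma|/r)$ uniformly. We have $Q_sf=f$, and $Q_ef=f$ except at a loss, where $Q_ef=f/z$. Also $\mathcal Hf(X)=\gamma f(X)\Phi$, where $\Phi=g_e'(R_e)-g_s'(R_s)1(L\ge1)$. Let
\begin{align*}
 J_0=\E e^{-\gamma g_e(I)},\qquad J_1=\frac{z-1}{\gamma\wt m_s}\,z^{\ell-2}\,\E e^{\gamma g_s(V)} .
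\end{align*}
From \eqref{eq:BAR} and \eqref{eq:marginal},
\begin{align*}
 \E[f(X)\Phi]=\lambda p\wt m_sJ_1,\qquad \E\Phi=\lambda(\wt\delta+p\wt m_s),\qquad \E|\Phi-1(L=0)|=o(r^2).
\end{align*}
Now $\E[(f(X)-J_0)1(L=0)]=0$ and $f-J_0=O(|\gamma|/r)$. Therefore $\E[(f(X)-J_0)\Phi]=o(r|\gamma|)$. Define $\wt w$ by $e^{\gamma\wt w}=J_1/J_0$. Since $J_0$ is bounded away from $0$, we obtain from \eqref{eq:gamma} and $q=\E\Phi+o(r^2)$ that
\begin{align}\label{eq:pq}
 p\wt m_s\,\frac{e^{\gamma\wt w}-1}{\gamma}=v+o(r),\qquad q=\lambda p\wt m_se^{\gamma\wt w}+o(r^2).
\end{align}

For $S=g_s(T_s)$, we have $(z-1)/(\gamma\wt m_s)=\E e^{\gamma\wh S}$. Thus
\begin{align*}
 \wt w=(\ell-2)\frac{\log z}\gamma+\frac{\log\E e^{\gamma\wh S}}\gamma+\frac{\log\E e^{\gamma g_s(V)}}\gamma+\frac{\log\E e^{-\gamma g_e(I)}}{-\gamma}.
\end{align*}
Each of the last three terms lies in $[0,2/r]$. So $r\wt w$ is bounded away from $0$ and $\infty$, and \eqref{eq:pq} proves the first claim.

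Under the uniform integrability, these three terms are $\E\wh T_s$, $\E V$ and $\E I$ up to $o(1)$. Since $\E\wh T_s=(m_s^2+\sigma_s^2)/(2m_s)$, \eqref{eq:z} gives $\wt w=w+\E V+\E I+o(1)$. Let $\Pi(u)$ be $\Pi$ with $w$ replaced by $u$. With $x=\delta u/v$,
\begin{align*}
 \Pi(u)=\frac v{m_su}\,\frac x{e^x-1},\qquad \Pi'(u)=-\frac v{m_su^2}\left(\frac{x/2}{\sinh(x/2)}\right)^2 .
\end{align*}
By \eqref{eq:gamma}, $\gamma\wt w=\delta\wt w/v+o(r)$, so \eqref{eq:pq} yields $p=\Pi(\wt w)+o(r^2)$. For $u$ between $w$ and $\wt w$, we have $ru\to m\ell_0$ and $x\to\beta\ell_0$. Hence $\Pi'(u)=-Dr^2+o(r^2)$, which proves \eqref{eq:main1}.
\end{proof}

The second lemma solves the boundary BAR's in the limit. It is stated so that it covers both boundaries.

\begin{lemma}\label{lem:layer}
For each $r$, let $\xi$ and $Y$ be random variables, let $Z,C\ge0$ be independent random variables, let $c\ge0$, and let $\nu$ be a finite measure on $(-\infty,0]$. Suppose that
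\begin{align}\label{eq:abstract}
 \E[\phi(Z)-\phi(Z-C)]-c\,\E\phi'(Y)=\int\A_\xi\phi\,d\nu,\qquad\phi\in\mathcal D .
\end{align}
Assume the following as $r\downarrow0$.
\begin{enumerate}[(a)]
\item $\xi$ converges in distribution to $\xi^*$, which has mean zero and positive variance, and $\{|\xi|^3\}$ is uniformly integrable.
\item $C$ converges in distribution to $C^*$ with $\P(C^*>0)>0$, and $\E C$ and $c$ are bounded.
\item $Y\to-\infty$ in probability, and $\{Y^+\}$ is uniformly integrable.
\end{enumerate}
Let $h$ be the span of $(\xi^*,C^*)$, and let $\chi_+$ be the constant of $\xi^*$. Then $\{Z\}$ is uniformly integrable for small $r$, and all limit points of $\E Z$ lie in $[\chi_+-h/2,\chi_++h/2]$.

Suppose further that $h>0$ and $Z\in h\Z$ for all $r$. If $Z\ge h$ for all $r$, then $\E Z\to\chi_++h/2$. If $\nu$ is carried by $(-\infty,-h]$ for all $r$, then $\E Z\to\chi_+-h/2$.
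\end{lemma}

\begin{proof}
\emph{Step 1: uniform bounds.} Taking $\phi(u)=u$ gives $|\E\xi|\,\nu(\R)\le\E C+c$. Taking $\phi_a$ and using \eqref{eq:ramp}, we get
\begin{align}\label{eq:tail}
 \E[(Z-a)^+\wedge C]-c\,\P(Y>a)=\int k_\xi(a-u)\nu(du)+\nu(a,\infty)\,\E\xi .
\end{align}
Hence the integral is at most $2\E C+c$. By (a), there is $\eps>0$ such that $k_\xi\ge\eps$ on $[0,\eps]$ for small $r$. Therefore $\sup_a\nu[a,a+1]\le M$ for a constant $M$.

For $a\ge0$, the last term of \eqref{eq:tail} vanishes, and $k_\xi$ is nonincreasing on $[a,\infty)$. So
\begin{align*}
 \E(C\wedge1)\,\P(Z>a+1)&\le c\,\P(Y>a)+M\sum_{j\ge0}k_\xi(a+j)\\
 &\le c\,\P(Y>a)+M\,\E\big[(\xi-a)^++((\xi-a)^+)^2\big].
\end{align*}
Integrate over $a\ge N$ and let $N\to\infty$. Then (a)--(c) show that $\{Z\}$ is uniformly integrable.

\emph{Step 2: the limit equation.} Take any subsequence along which the distribution of $Z$ converges weakly to some $\pi$ and $\nu$ converges vaguely to some $\nu^*$. It suffices to evaluate the mean of $\pi$. Let $F$, $G_\pm$ and $H=H_+$ be those of $\xi^*$, and let $K$ be the distribution of $-C^*$.

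For continuously differentiable $\phi$ with compact support, the functions $x\mapsto\int\phi(u+x)\nu(du)$ are uniformly bounded and uniformly Lipschitz by Step 1, and they converge pointwise. So we can pass to the limit in \eqref{eq:abstract}:
\begin{align}\label{eq:limit}
 \pi*(\iota-K)=-\nu^**(\iota-F).
\end{align}
Define the tame measures
\begin{align*}
 \mu=\pi*\sum_{n\ge0}G_+^{*n}\ \text{ on }[0,\infty),\qquad \eta=\nu^**(\iota-G_-)\ \text{ on }(-\infty,0].
\end{align*}
Then $\mu*(\iota-G_+)=\pi$. By \eqref{eq:WH} and \eqref{eq:limit}, $\theta=\mu*(\iota-K)+\eta$ satisfies $\theta*(\iota-G_+)=0$. So $\theta$ is periodic by (C1).

On the other hand, $\nu^**(\iota-F)$ is a finite signed measure by \eqref{eq:limit}, so $\eta$ vanishes at $-\infty$ by (C2). So does $\mu*(\iota-K)$, because $\mu$ is tame and carried by $[0,\infty)$. Hence $\theta=0$, that is,
\begin{align}\label{eq:factor}
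 \mu*K-\mu=\eta .
\end{align}

\emph{Step 3: $\mu$ is periodic on $(0,\infty)$.} Let $\phi$ be continuous with compact support in $(0,\infty)$, and consider the bounded function $\Psi(x)=\int\phi(u-x)\mu(du)$. By \eqref{eq:factor}, $\Psi(x)=\E\Psi(x+C^*)$ for $x\ge0$.

Let $0<a\in\Gamma(F)$. Since $\mu*(\iota-G_+)$ is finite, (C2) gives $\Psi(x+a)-\Psi(x)\to0$ as $x\to\infty$. For the sum $S_n$ of $n$ independent copies of $C^*$, we therefore have
\begin{align*}
 \Psi(a)-\Psi(0)=\E[\Psi(S_n+a)-\Psi(S_n)]\to0 .
\end{align*}
Thus $\mu$ agrees on $(0,\infty)$ with a $\Gamma(F)$-invariant measure $\bar\mu$ on $\R$.

The measure $\bar\mu*(\iota-K)$ is periodic and is zero on $(0,\infty)$, so it is zero. By (C1), $\bar\mu$ is also $\Gamma(K)$-invariant. Hence it is $h$-periodic if $h>0$, and is a multiple of Lebesgue measure if $h=0$. By the elementary renewal theorem, its mass per unit length is $1/\E H$.

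Evaluating \eqref{eq:factor} at the point $0$ gives
\begin{align}\label{eq:atom}
 \P(C^*>0)\,(\bar\mu\{0\}-\mu\{0\})=\nu^*\{0\}\,(1-G_-\{0\})\ge0 .
\end{align}

\emph{Step 4: the mean of $\pi$.} Let $e(x)=\E H\,\mu[0,x]-x$ for $x\ge0$. If $h=0$, then $e=0$ by Step 3, and we put $\bar e=0$. If $h>0$, then $e$ is $h$-periodic. By \eqref{eq:atom}, $0\le e(x)+x\le\E H\,\bar\mu[0,h)=h$ for $x\in[0,h)$. So its average $\bar e$ over a period lies in $[-h/2,h/2]$.

From $\pi=\mu*(\iota-G_+)$ and $e(x-H)=e(x)$ on $\{H\le x\}$,
\begin{align*}
 \E H\,\pi[0,x]=\E(H\wedge x)+e(x)\P(H>x).
\end{align*}
Subtract this from $\E H$ and integrate over $x\ge0$. Since $\int_0^He(x)\,dx=H\bar e$, the mean of $\pi$ is $\chi_+-\bar e$.

If $Z\in h\Z$, then $\mu$ is carried by $h\Z$. When $Z\ge h$, we have $\mu\{0\}=0$, so $e(x)=-x$ on $[0,h)$ and $\bar e=-h/2$. When $\nu$ is carried by $(-\infty,-h]$, we have $\nu^*\{0\}=0$. Then $\mu\{0\}=h/\E H$ by \eqref{eq:atom}, so $e(x)=h-x$ on $[0,h)$ and $\bar e=h/2$.
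\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}]
By Lemma \ref{lem:exp}, $q/p$ and $p/q$ are bounded for small $r$. By Chebyshev's inequality for $A_{\ell-1}$ and $B_{\ell-2}$, $Y_\pm\to-\infty$ in probability. Also $Y_+\le T_s$ and $Y_-\le0$.

Multiplying \eqref{eq:upper} by $m_e/p$ gives \eqref{eq:abstract} with $Z=V$, $C=T_e$ and $Y=Y_+$. The span of $(\xi^*,T_e^*)$ is $h$. So Lemma \ref{lem:layer} and the last part of Lemma \ref{lem:boundaryBAR} give the uniform integrability of $\{V\}$ and all the claims on $\E V$.

Next, let $C$ be an independent exponential variable with mean $1$. Replace $\phi(u)$ in \eqref{eq:lower} by $\E\phi(u-C)$ and divide by $q$. Since $\E\phi'(I-C)=\E[\phi(I)-\phi(I-C)]$, we get \eqref{eq:abstract} for $-\xi$, with $Z=I$ and $Y=Y_--C$. Here $\nu$ is the convolution of $\nu_-/q$ with the distribution of $-C$. The span is now $0$, so $\{I\}$ is uniformly integrable and $\E I\to\chi_-$. Lemma \ref{lem:exp} completes the proof.
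\end{proof}

We next fix the two distributions with $\rho=1$, and take their common mean as the time unit. We write $p_\ell$ for $p$, and let $\chi$, $\Lambda$ and $h$ be those of the fixed distributions.

\begin{theorem}\label{thr:critical}
Assume $m_e=m_s=1$ and $0<\sigma^2<\infty$. For either order, the following hold.
\begin{enumerate}[(i)]
\item For every $\ell\ge2$,
\begin{align}\label{eq:exact}
 \sigma^2/p_\ell=2\ell-3+\sigma_s^2+2(\E V+\E I).
\end{align}
\item If $\Lambda<\infty$, then, for every $\ell\ge2$,
\begin{align}\label{eq:bounds}
 \frac{\sigma^2}{2\ell-2+\sigma^2+4\Lambda}\le p_\ell\le\frac{\sigma^2}{2\ell-3+\sigma_s^2}.
\end{align}
Furthermore,
\begin{align}\label{eq:constant}
 \lim_{\ell\to\infty}\left(\frac{\sigma^2}{p_\ell}-2\ell+3-\sigma_s^2\right)=2\chi+\varsigma h\in\left(\tfrac23\Lambda,\,3\Lambda\right].
\end{align}
The constant $\frac23$ cannot be increased, and the constant $3$ is attained under DF.
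\item If $\Lambda=\infty$, then, as $\ell\to\infty$,
\begin{align}\label{eq:heavy}
 \frac{\sigma^2}{2\ell}-p_\ell\sim\frac1{6\ell^2}\,\E\left[|\xi|^3-((|\xi|-\ell)^+)^3\right].
\end{align}
\end{enumerate}
In particular, $p_\ell=\sigma^2/(2\ell)+O(\ell^{-2})$ if and only if $\E T_e^3$ and $\E T_s^3$ are finite.
\end{theorem}

\begin{remark}
Identity \eqref{eq:exact} is a finite queue counterpart of Marshall's formula \cite{Mars}, which expresses the mean waiting time through the idle period. Bounds on mean overshoots by multiples of $\Lambda$ go back to Mogul'skii \cite{Mogu}. By \eqref{eq:example} with small $h$, the number $3$ in \eqref{eq:bounds} cannot be reduced. We do not claim that the factor $4$ there is best.

For the $M/M/1/\ell$ queue, $\chi=2$, in agreement with $p_\ell=1/(\ell+1)$. For the $M/D/1/\ell$ queue, $\chi=4/3$, and \eqref{eq:constant} gives $1/p_\ell=2\ell-1/3+o(1)$.
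\end{remark}

\begin{proof}
Here $p=q>0$. Let $\mu_\pm=\sigma^2\nu_\pm/(2p)$, and let $U$ be as in Section \ref{sec:ladder}. By Lemma \ref{lem:boundaryBAR} and \eqref{eq:ramp},
\begin{align}\label{eq:density}
 \P(Z_\pm>a)-\P(Y_\pm>a)=\frac2{\sigma^2}\int k_{\pm\xi}(a-u)\,\mu_\pm(du),\qquad a\in\R.
\end{align}
The right side is the density of the convolution of $\mu_\pm$ with the distribution of $\pm U$.

(i) Integrate \eqref{eq:density} over $\R$ for the minus sign. Since $Y_-\le0\le Z_-$, we get $\E I+\E V+\E\wh T_s+\ell-2=\sigma^2/(2p)$. This is \eqref{eq:exact}.

(ii) The upper bound follows from (i). For the lower bound, start the random walk with steps $\xi$ at $u$. Let $g(u)$ be its mean position at the first time $n\ge0$ when it is positive. Then $g(u)=u$ for $u>0$, and $g(u)=\E g(u+\xi)$ for $u\le0$. Lorden's inequality \cite{Lord} bounds the mean excess of a renewal process with intervals $H$ over any level by $\E H^2/\E H$. Hence $0\le g(u)\le2\chi_+$ for $u\le0$.

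Let $\phi(u)=\int_0^ug(t)\,dt$. Then $\A_\xi\phi$ is a constant $c_0$ on $(-\infty,0]$. Integrating over $[-N,0]$ and using $\E\xi=0$,
\begin{align*}
 Nc_0=\E\int_0^\xi\big[\phi(t)-\phi(t-N)+\phi(-N)\big]\,dt .
\end{align*}
The integrand is at most $2|t|(2\chi_++|t|)$ in absolute value. So the right side is bounded in $N$, and $c_0=0$. Apply \eqref{eq:upper} with $\phi'=g\wedge n$ and let $n\to\infty$. By dominated convergence,
\begin{align*}
 \E V-\E\wh T_e\le\E g(Z_+)=\E g(Y_+)=\E g(-I-A_{\ell-1})\le2\chi_+ .
\end{align*}
The same argument for $-\xi$ and \eqref{eq:lower} gives $\E I\le2\chi_-$. Thus $\sigma^2/p_\ell\le2\ell-2+\sigma^2+4\chi$.

We next compare $\chi$ with $\Lambda$. The variable $\wh H_\pm$ is uniform on $[0,H_\pm']$, where $H_\pm'$ is a size biased version of $H_\pm$. Condition on $H_+'$ and $H_-'$, and denote them by $x\ge y$ in decreasing order. Note that $y>0$ and $y\ge h$. The conditional means of $\wh H_++\wh H_-$ and $|U|$ are
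\begin{align*}
 a_1=\frac{x+y}2,\qquad a_2=\frac{x-y}2+\frac{y^2}{3x}.
\end{align*}
They satisfy $3a_2-a_1=(x-y)^2/x\ge0$ and $a_1-a_2\ge2y/3>h/2$. By \eqref{eq:U},
\begin{align*}
 \Lambda/3+h/2<\chi\le\Lambda .
\end{align*}
This proves \eqref{eq:bounds}. Since $h\le\Lambda$, it also proves the inclusion in \eqref{eq:constant}. The limit in \eqref{eq:constant} follows from (i) and Theorem \ref{thr:main} with $r=1/\ell$.

In the example of Section \ref{sec:example}, $\chi=\Lambda=h$, so $3$ is attained. For Poisson arrivals, $h=0$ and $\chi_-=1$, so $\chi\le2+\Lambda/3$ by \eqref{eq:U}. Since $\Lambda$ can be arbitrarily large, $\frac23$ cannot be increased.

(iii) Let $\Delta=\E V+\E I$ and $\Xi(x)=\E(|U|\wedge x)$. The function $\Xi$ is concave, tends to infinity and is $o(x)$. We show $\Delta\sim\Xi(\ell)$. Below, $c_\eps$ denotes constants which do not depend on $\ell$ or $x$. Integrating \eqref{eq:density} over $a>0$ and adding the two signs,
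\begin{align}\label{eq:Delta}
 \Delta=\E\mu_+(-U^+,0]+\E\mu_-(-U^-,0]+O(1).
\end{align}

The density \eqref{eq:density} is at most $1$. So $\mu_\pm(J)\P(|U|\le M)\le|J|+2M$ for each interval $J$ and $M>0$. Hence, for each $\eps>0$,
\begin{align}\label{eq:interval}
 \mu_\pm(J)\le(1+\eps)|J|+c_\eps .
\end{align}
By (i), $\mu_\pm(\R)\le\ell+\Delta+O(1)$. So \eqref{eq:Delta} gives $\Delta\le(1+\eps)\Xi(\ell+\Delta)+c_\eps$. This forces $\Delta=o(\ell)$. By concavity, it then gives $\limsup\Delta/\Xi(\ell)\le1$.

For the other direction, integrate \eqref{eq:density} over $(-x,0]$ with $0\le x\le\ell$. The left side gives at least $\E[(Y_\pm)^-\wedge x]-\E\wh T_e$. By the law of large numbers, this is at least $(1-\eps)x-\E\wh T_e$ for large $\ell$, uniformly in $x$. The right side gives $\E\mu_\pm((-x,0]\mp U)$. The shifted interval leaves $(-x,0]$ by an interval of length at most $|U|\wedge x$. So, by \eqref{eq:interval} with $\eps=1$, this is at most $\mu_\pm(-x,0]+2\Xi(x)+c_1$. Since $\Xi(x)=o(x)$, we get, for large $\ell$,
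\begin{align*}
 \mu_\pm(-x,0]\ge(1-2\eps)(x\wedge\ell)-c_\eps,\qquad x\ge0 .
\end{align*}
Then \eqref{eq:Delta} gives $\liminf\Delta/\Xi(\ell)\ge1$.

By (i), $\sigma^2/(2\ell)-p_\ell\sim\sigma^2\Xi(\ell)/(2\ell^2)$. Integrating against the density of $U$ shows that $3\sigma^2\Xi(\ell)$ is the expectation in \eqref{eq:heavy}, which proves (iii). The last claim follows from (ii) and (iii), because $\Lambda<\infty$ if and only if both third moments are finite.
\end{proof}

\begin{remark}\label{rem:example}
In the example of Section \ref{sec:example}, $Y_\pm\le0$, and \eqref{eq:density} becomes $\P(Z_\pm>a)=\mu_\pm\{0\}(h-a)^+/h^2$ for $a\ge0$. Hence $I$ is uniform on $(0,h)$ and $V\le h$. By Lemma \ref{lem:boundaryBAR}, $V=h$ under DF. Under AF, $\mu_+\{0\}=0$, so $V=0$. Thus \eqref{eq:exact} gives \eqref{eq:example}.
\end{remark}

\section{Applications to lower bounds}\label{sec:appl}

We now apply the two theorems to (Q2).

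\subsection{Order of simultaneous events}

The quantities $\Pi$, $D$ and $\chi$ do not depend on the order. So Theorem \ref{thr:main} immediately gives the following.

\begin{corollary}
Assume (A1)--(A3), and that $h=0$ or (A4) holds. Then
\begin{align*}
 p_{\rm AF}-p_{\rm DF}=Dh\,r^2+o(r^2).
\end{align*}
In particular, under (A4), any approximation computed only from $\ell$ and the two distributions has error at least $(Dh/2+o(1))r^2$ for one of the two orders.
\end{corollary}

Thus the order prescribed in (M4) of \cite{Miya} is a part of the model at the second order. For $h=0$, it has no effect at this order, even if simultaneous events occur with positive probability.

\subsection{Approximations by moments}

One may hope that, without simultaneous events, higher moments would determine the second term. The next theorem shows that they do not.

\begin{theorem}
For each $b\in\R$ and $\ell_0>0$, there are two sequences of queues satisfying (A1)--(A3) with the following properties. All times have smooth densities. For each $r$, the two queues have the same $\ell$, and the same finite $\E T_e^n$ and $\E T_s^n$ for all integers $n\ge1$. Their loss probabilities satisfy $|p-p'|\sim cr^2$ for some $c>0$.

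Hence no approximation computed only from $\ell$ and the integer moments has error $o(r^2)$ for both sequences.
\end{theorem}

\begin{proof}
Let $f_0$ be the standard lognormal density. For $\vartheta\in[-1,1]$, let $F_\vartheta$ have density $f_0(x)(1+\vartheta\sin(2\pi\log x))$. Its $n$-th moment is $e^{n^2/2}$ for every $\vartheta$, as shown by Heyde \cite{Heyd}. For small $r$, let $T_s$ and $(1-rb)T_e$ have distribution $F_\vartheta$, and let $\ell=\lceil\ell_0/r\rceil$. Then (A1)--(A3) hold with $h=0$, and $\Pi$, $D$ and $\sigma_*^2$ do not depend on $\vartheta$. By \eqref{eq:main2}, it suffices to show that $\chi=\chi(\vartheta)$ is not constant.

Let $\psi_\vartheta$ be the characteristic function of $F_\vartheta$. Since $\E e^{it\xi^*}=|\psi_\vartheta(t)|^2$, \eqref{eq:Siegmund} becomes
\begin{align*}
 \chi(\vartheta)=\frac2\pi\int_0^\infty\frac1{t^2}\left[\log\frac{\sigma_*^2t^2}2-\log\big(1-|\psi_\vartheta(t)|^2\big)\right]dt .
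\end{align*}
The integrand is nonnegative and integrable. The function $-\log(1-|\zeta|^2)$ is strictly convex on the open unit disc. Also $\psi_0=(\psi_1+\psi_{-1})/2$, and $\psi_1\ne\psi_{-1}$ on some interval of $(0,\infty)$. Hence $2\chi(0)<\chi(1)+\chi(-1)$.
\end{proof}

\subsection{Remainders without a rate}

We finally show that the remainders in \eqref{eq:first} and \eqref{eq:main2} cannot be improved under their respective assumptions. Deterministic arrivals and a fixed service time distribution suffice for this.

\begin{theorem}
Let $T_e\equiv1$, and let $\eps_\ell>0$ decrease to $0$.
\begin{enumerate}[(i)]
\item There is a $T_s$ with mean $1$ and finite positive variance such that, for either order,
\begin{align*}
 \frac{\sigma^2}{2\ell}-p_\ell\ge\frac{\eps_\ell}\ell\qquad\text{for all large }\ell .
\end{align*}
\item There is a $T_s\in[\frac12,\frac32]$ with mean $1$, positive variance and $h=0$ such that, for either order,
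\begin{align*}
 \left|p_\ell-\frac{\sigma^2}{2\ell-3+\sigma^2+2\chi}\right|\ge\frac{\eps_\ell}{\ell^2}\qquad\text{for infinitely many }\ell,
\end{align*}
although the left side is $o(\ell^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\eps_\ell\ge1/\ell$. Let $\P(\xi=n)=7(\eps_{n-1}-\eps_n)/n^2$ for all sufficiently large integers $n$. Put the remaining mass at the point of $(-1,0)$ which makes $\E\xi=0$. Then $\E[\xi^21(\xi>\ell)]=7\eps_\ell$ for large $\ell$. So $\sigma^2<\infty$ and $\Lambda=\infty$. Since $x^3-(x-\ell)^3\ge\ell x^2$ for $x\ge\ell$, the claim follows from \eqref{eq:heavy}.

(ii) Let $\mathcal W$ be the set of probability vectors $a=(a_1,a_2,\ldots)$ with $a_1\ge1/2$. It is complete for the distance $\|a-a'\|=\sum_j|a_j-a_j'|$. For $a\in\mathcal W$, let $T_s$ take each of the values $1\pm2^{-j}$ with probability $a_j/2$. For a given order, define
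\begin{align*}
 d_\ell(a)=\sigma^2/p_\ell-(2\ell-3+\sigma^2+2\chi).
\end{align*}
By \eqref{eq:constant}, $d_\ell(a)\to\varsigma h$. Here $h>0$ if $a$ has finite support, and $h=0$ otherwise.

We check that $d_\ell$ is continuous on $\mathcal W$. The positive number $p_\ell$ is the ratio of the mean numbers of losses and arrivals in a cycle. Apply the argument of Section \ref{sec:queue} with $u=1/2$ and $u'=1$. It shows that the number of services in a cycle has a geometric tail, uniformly on $\mathcal W$. The same holds for the number of arrivals, because $T_s\le3/2$. The first $n$ service times for $a$ and $a'$ can be coupled to agree with probability at least $1-n\|a-a'\|$. Hence $p_\ell$ is continuous.

Next, let $a^{(n)}\to a$. By Theorem \ref{thr:main}, we can choose $\ell_n\uparrow\infty$ such that $\E I$ for the queue $(a^{(n)},\ell_n)$ is within $1/n$ of $\chi_-(a^{(n)})$. These queues satisfy (A1)--(A3) with $r=1/\ell_n$, so the same theorem gives $\E I\to\chi_-(a)$. Hence $\chi_-$ is continuous, and so is $\chi$ by \eqref{eq:U}. Thus $d_\ell$ is continuous.

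For each $n$ and each order, the set
\begin{align*}
 \{a\in\mathcal W;\ |d_\ell(a)|>\sqrt{\eps_\ell}\ \text{ for some }\ell\ge n\}
\end{align*}
is therefore open. It is dense because it contains all vectors with finite support. The sets $\{a;\,a_j>0\}$ are also open and dense. By Baire's theorem, some $a$ belongs to all these sets.

For this $a$, we have $h=0$ and $d_\ell(a)\to0$, while $|d_\ell(a)|>\sqrt{\eps_\ell}$ infinitely often for each order. The left side in (ii) equals $(1+o(1))\sigma^2|d_\ell(a)|/(4\ell^2)$, which completes the proof.
\end{proof}

\end{document}
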